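# Finite rank perturbations of monotone operators with meagre range and applications to quasi-hemivariational inequalities

Claude

*Autonomous unpublished manuscript*

**Keywords:** Equilibrium problem; Ekeland variational principle; Monotone operator; Baire category; Quasi-hemivariational inequality

**Abstract.** A continuous coercive monotone operator on a reflexive Banach space keeps a dense range under a bounded continuous perturbation of finite rank. We show that this range can be meagre. If the space contains $\ell^p$, this happens with rank $m$ as soon as $m(p-1)>1$, hence with rank two in infinite dimensional Hilbert spaces and with rank one in $L^p(\Omega)$, $p>2$. The operator can be chosen to be a gradient when $m(p-1)>2$, whereas for gradients on $\ell^p$ the range is residual when $m(p-1)<2$. In every reflexive space containing some $\ell^p$, we obtain a quasi-hemivariational inequality with a norm continuous coefficient which has Ekeland points for all right-hand sides, but solutions only for a meagre set of them.

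## 1. Introduction

The Ekeland variational principle [1] produces approximate minimizers without compactness. Its version for bifunctions [2] does the same for the equilibrium problem of finding $x^*\in C$ such that
$$\Phi(x^*,y)\ge 0\quad\text{for all }y\in C. \tag{EP}$$
Suppose that $C$ is complete and that $\Phi$ vanishes on the diagonal, satisfies the triangle inequality, and is lower bounded and lower semicontinuous in its second variable. Then for every $\varepsilon>0$ there is an *Ekeland point*, that is, a point $x^*$ with $\Phi(x^*,y)+\varepsilon d(x^*,y)>0$ for all $y\neq x^*$.

Alleche and Rădulescu [3] pass from Ekeland points to solutions in Banach spaces by assuming weak semicontinuity in the first variable. For a generic problem this assumption is unnecessary. Indeed, if $C$ is closed and bounded in a reflexive space, Stegall's theorem [4] applied to $\Phi(x_0,\cdot)$ solves (EP) for $\Phi(x,y)-\langle\xi,y-x\rangle$, for a residual set of functionals $\xi$.

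The last section of [3] proposes to bring the Ekeland principle to bear on the quasi-hemivariational inequalities of [5]. With a right-hand side $\xi$, these read
$$\xi\in A(u)+h(u)\,i^*\partial J(iu)-Fu .$$
The triangle inequality is not available here, and existence theorems for such problems rely on compactness or weak continuity assumptions, see [6,7]. Ekeland points, however, often exist when $h$ is merely norm continuous. This suggests the following question.

*If the coefficient $h$ is only norm continuous, is the problem still solvable for a generic right-hand side?*

We show that it need not be, even when $A$ is monotone and $J$ is linear. The question is then one about compact perturbations of monotone operators. The classical theory gives information on the closure of their range, see [8] and the references therein. That an individual value can be omitted goes back to Kakutani's fixed point free map [9], which is an isometry plus a map of rank one. In our examples a residual set of values is omitted. We know of no earlier example in which the range of such a coercive perturbed operator fails to be residual.

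The main result is Theorem 4.3. In a reflexive space containing $\ell^p$, it gives a meagre range with a perturbation of rank $m$ whenever $m(p-1)>1$, and with a gradient $A$ whenever $m(p-1)>2$. Theorem 5.1 is a complement showing that the constant $2$ cannot be lowered. Section 6 returns to quasi-hemivariational inequalities and lists the cases we leave open.

The idea of placing bumps at a dense set of points, each in a new direction, so that they occupy little of any finite dimensional section, comes from Matoušek and Matoušková [10], see also Duda [11]. Those papers concern the measure of sets of differentiability points and of nearest points. We add three ingredients. The first is a non-potential operator, monotone by Hardy's inequality, which halves the critical dimension. The second is a continuous function of $u$ which generically decides whether $Au$ lies in a certain dense open set. The third is a devil's staircase along a Peano type curve. Section 5 uses points of power type smoothness of convex functions, in the spirit of Fabian [12].

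## 2. Notations and preliminaries

Throughout, $E$ is a real reflexive Banach space, $1<p<\infty$ and $q=p/(p-1)$. We say that $E$ *contains* $\ell^p$ if it has a subspace isomorphic to $\ell^p$. The letter $C$ denotes constants which may change from line to line.

An operator $A:E\to E^*$ is *coercive* if $\langle Au,u\rangle-R\|u\|$ is bounded below for every $R$. A function $\Psi$ is *supercoercive* if $\Psi-R\|\cdot\|$ is bounded below for every $R$. We call $A$ *admissible* if it is monotone, continuous, coercive and bounded on bounded sets. It is a *gradient* if $A=\Psi'$ for a supercoercive convex $C^1$ function $\Psi$.

By the Troyanski–Asplund theorem, $E$ has an equivalent norm for which $E$ and $E^*$ are locally uniformly convex. The corresponding duality map $D:E^*\to E$ is a homeomorphism. We use the following standard fact, see [13, Chapter 32]. If $M:E^*\rightrightarrows E$ is maximal monotone, then $(M+D)^{-1}$ is everywhere defined, single valued, continuous and bounded on bounded sets. The same holds with $E$ and $E^*$ exchanged.

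The next proposition is classical, and we recall its proof.

**Proposition 2.1.** *Let $A$ be admissible and let $K:E\to E^*$ be continuous with relatively compact range. Then $A+K$ has dense range. If $K$ is sequentially weak-to-norm continuous, then $A+K$ is onto.*

**Proof.** Let $\xi\in E^*$ and $\varepsilon>0$. Schauder's theorem gives a point $u_\varepsilon=(A+\varepsilon D^{-1})^{-1}(\xi-Ku_\varepsilon)$. These points are bounded by coercivity, so $Au_\varepsilon+Ku_\varepsilon\to\xi$ as $\varepsilon\to0$. Under the second assumption, let $u_\varepsilon\rightharpoonup u$ along a sequence. Then $Au_\varepsilon\to\xi-Ku$, and $Au=\xi-Ku$ by maximal monotonicity. □

Thus the bifunction $\langle Au+Ku-\xi,v-u\rangle$ has Ekeland points for every $\xi$ and every $\varepsilon>0$.

We need two more tools. Stegall's theorem [4] states that a lower semicontinuous, lower bounded function on a closed bounded subset of a reflexive space attains its minimum after the addition of any functional from a residual subset of the dual. Hardy's inequality [14, Theorem 330] states that, for $0<\nu<1$ and $W$ Lipschitz with $W(0)=0$,
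$$\int_0^T\tau^{-\nu-2}W^2\,d\tau\le\frac{4}{(1+\nu)^2}\int_0^T\tau^{-\nu}(W')^2\,d\tau. \tag{2.1}$$

## 3. A construction of monotone operators

In this section we fix an integer $m\ge1$ and a number $a$ such that
$$\frac{2p-2}{2p-1}<a<2,\qquad m-1<2q-\frac2a<m. \tag{3.1}$$
For $y\in\ell^q$, put $c_n=|y_n|^q$ and $T_n=\sum_{j\ge n}c_j$. Since $qa>1$, the functions $T_n^a$ are convex and $C^1$, and $\|\nabla T_n^a(y)\|\le qa\|y\|^{qa-1}$.

The following lemma provides one operator which dominates all these functions. The case $a<1$ is where we give up the potential.

**Lemma 3.1.** *There exist $\kappa>0$ and a continuous map $S:\ell^q\to\ell^p$, bounded on bounded sets, such that $S-\kappa\nabla T_N^a$ is monotone for every $N\geq 1$. If $a\ge1$, one can take $S=\nabla T_1^a$.*

**Proof.** For a continuous $S$, it suffices to check monotonicity along segments which lie in some $\mathbb R^k\subset\ell^q$ and on which none of the first $k$ coordinates vanishes identically. Dots denote derivatives along such a segment. They exist except at finitely many points, and
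$$\ddot c_n=\frac{\dot c_n^{\,2}}{p\,c_n}\qquad(n\le k).$$

- Suppose first that $a\ge1$. The Cauchy–Schwarz inequality gives $\dot T_N^2\le pT_N\ddot T_N$. Hence
$$(T_N^a)^{\cdot\cdot}\le a\big(1+(a-1)p\big)T_N^{a-1}\ddot T_N\le\big(1+(a-1)p\big)(T_1^a)^{\cdot\cdot},$$
and we take $\kappa=(1+(a-1)p)^{-1}$.

- Suppose now that $a<1$. Put $\nu=1-a$, so that $0<\nu<1/(2p-1)$. Define
$$S(y)_n=q\,\lambda_n|y_n|^{q-1}\operatorname{sgn}y_n,\qquad \lambda_n=\int_0^1(T_{n+1}+sc_n)^{-\nu}\,ds,$$
with $S(y)_n=0$ when $y_n=0$. By Jensen's inequality,
$$|S(y)_n|^p\le q^p\int_{T_{n+1}}^{T_n}\tau^{-\nu p}\,d\tau .$$
As $\nu p<1$, we get $|S(y)_n|^p\le Cc_n^{1-\nu p}$ and $\sum_{n\ge N}|S(y)_n|^p\le CT_N^{1-\nu p}$. The first bound shows that each coordinate of $S$ is continuous. The second then shows that $S$ is continuous and bounded on bounded sets.

  The pairing of $S$ with the direction of the segment is $\sum\lambda_n\dot c_n$. Its derivative is $Q+\sum\dot\lambda_n\dot c_n$, where $Q=\sum\lambda_n\ddot c_n$. Let $W$ be the piecewise linear function on $[0,T_1]$ with $W(T_n)=\dot T_n$ for $n\le k+1$. Then $W(0)=0$ and
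$$pQ=\int_0^{T_1}\tau^{-\nu}(W')^2d\tau,\qquad \sum\dot\lambda_n\dot c_n=-\nu\int_0^{T_1}\tau^{-\nu-1}WW'\,d\tau .$$
  By the Cauchy–Schwarz inequality and (2.1), the derivative is at least $\kappa Q$, where
$$\kappa=1-\frac{2\nu p}{1+\nu}>0 .$$
  Finally, let $N\le k$, since $T_N$ vanishes on the segment otherwise. We have $\lambda_n\ge T_N^{-\nu}$ for $N\le n\le k$, so $(T_N^a)^{\cdot\cdot}\le aT_N^{-\nu}\ddot T_N\le Q$. □

Let $\alpha(s)=s$ for $s\le1$ and $\alpha(s)=2-1/s$ for $s\ge1$. This function is $C^1$, with $\alpha'>0$ and $\alpha(s)\le\min\{s,2\}$. Moreover $\alpha(s)+b|s|^q$ is convex for $b=2/(q(q-1))$.

Fix a dense sequence $(\theta_n)_{n\ge1}$ in $\mathbb R^m$. On $V=\mathbb R^m\times\ell^q$, define $\psi_0=0$ and
$$\psi_n(t,y)=\alpha(y_n)-\kappa T_{n+1}(y)^a-|t-\theta_n|^2\qquad(n\ge1).$$
Put
$$U=\bigcup_{n\ge1}\{\psi_n>0\},\qquad I(z)=\Big\{n\ge0:\psi_n(z)=\sup_{k\geq 0}\psi_k(z)\Big\}.$$
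The set $I(z)$ is nonempty because $\psi_n(t,y)\le y_n\to0$. The section $U_y=\{t:(t,y)\in U\}$ is the union of the open balls with centres $\theta_n$ and radii
$$r_n(y)=\big(\alpha(y_n)-\kappa T_{n+1}^a\big)_+^{1/2}\le\sqrt2 .$$

**Lemma 3.2.** *The set $U$ is open and dense. There is a residual set $G\subset\ell^q$ such that the following hold for every $z=(t,y)$ with $y\in G$:*

(1) *if $z\notin U$, then $I(z)=\{0\}$;*

(2) *if $z\in U$, then $I(z)$ consists of at most $m+1$ indices, all positive.*

**Proof.** Let $y$ be finitely supported, $t\in\mathbb R^m$ and $0<\beta<1$. Choose $n$ beyond the support of $y$ with $|t-\theta_n|^2<\beta$. Then $(t,y+\beta e_n)\in U$, so the open set $U$ is dense.

For (1), fix $n\geq 1$ and let $G_n$ be the set of $y$ for which the sphere $\{t:\psi_n(t,y)=0\}$ is contained in $U_y$. These spheres lie in a fixed compact ball, so $G_n$ is open. To prove that it is dense, take a finitely supported $y$ with $\alpha(y_n)\ne\kappa T_{n+1}^a$. Such points are dense. If the sphere is empty, then $y\in G_n$.

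Otherwise the sphere has positive radius. For small $\beta>0$, choose $N\le C\beta^{-(m-1)/2}$ indices $k>n$ beyond the support of $y$ so that every point of the sphere is within $\sqrt\beta/4$ of one of the $\theta_k$. Set these coordinates of $y$ equal to $\beta$. The added mass $\tau=N\beta^q$ satisfies $\tau^a=o(\beta)$ by (3.1), and therefore $\tau=o(\sqrt\beta)$. Each new ball has radius at least $(\beta-\kappa\tau^a)^{1/2}>\sqrt\beta/2$. The radius of the sphere changes by $O(\tau+\tau^a)=o(\sqrt\beta)$. Hence the modified point belongs to $G_n$, and it tends to $y$ as $\beta\to0$. Property (1) holds on $\bigcap_nG_n$.

For (2), take $m+2$ distinct positive indices $n_i$. Choose numbers $\mu_i$, not all zero, with $\sum\mu_i=0$ and $\sum\mu_i\theta_{n_i}=0$. The function $\sum\mu_i\psi_{n_i}$ does not depend on $t$. It is strictly monotone in $y_n$, where $n$ is the least $n_i$ with $\mu_i\neq0$. Its zero set is therefore nowhere dense in $\ell^q$. Outside this set, the $m+2$ values $\psi_{n_i}(t,y)$ are never all equal. We obtain $G$ by removing these countably many sets from $\bigcap_nG_n$. □

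Assume now that $E$ contains $\ell^p$, and let $\varphi_1,\dots,\varphi_m\in E^*$ be linearly independent. Choose vectors biorthogonal to the $\varphi_j$ and a copy of $\ell^p$ inside $\bigcap_j\ker\varphi_j$. They define an isomorphic embedding $\iota:\mathbb R^m\times\ell^p\to E$. Put
$$P=\iota^*:E^*\to V,\qquad Lt=\sum_jt_j\varphi_j .$$
Then $PLt=(t,0)$. The map $P$ is onto, hence open, so preimages of meagre sets under $P$ are meagre.

The following proposition is the core of the construction.

**Proposition 3.3.** *There exist an admissible operator $A:E\to E^*$ and a continuous function $\omega:E\to[0,1]$ such that*
$$\omega(u)=\mathbf 1_U(PAu)\quad\text{whenever }PAu\in\mathbb R^m\times G. \tag{3.2}$$
*If $a\ge1$, then $A$ can be chosen to be a gradient.*

**Proof.** Put $B(t,y)=(2t,\,S(y)+b\nabla T_1(y))$. By Lemma 3.1 and the choice of $b$, the map $B+\nabla\psi_n$ is monotone for every $n\ge0$. Define
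$$M_0(\xi)=\big\{\iota(B+\nabla\psi_n)(P\xi):n\in I(P\xi)\big\},\qquad\xi\in E^* .$$

*Step 1: the operator $A$.* Let $z_s=z+s(z'-z)$. The functions
$$s\mapsto\int_0^s\langle B(z_\sigma),z'-z\rangle\,d\sigma+\psi_n(z_s)$$
are convex. Their derivatives at $0$ for $n\in I(z)$, and at $1$ for $n\in I(z')$, are subgradients of their supremum. Hence $M_0$ is monotone. It is also bounded on bounded sets, because $|t-\theta_n|\le\sqrt2$ for positive $n\in I(t,y)$.

Let $M$ be a maximal monotone extension of $M_0$. For $v\in M\xi$, $\eta\in E^*$ and $s>0$, we have
$$\langle\eta,v\rangle\le\langle\eta,v'\rangle\quad\text{for all }v'\in M_0(\xi+s\eta). \tag{3.3}$$
So $M$ is bounded on bounded sets as well. Put $A=(M+D)^{-1}$.

Only coercivity remains to be checked. Monotonicity of $M$ at the points $0$ and $Au$ gives
$$\langle Au,u\rangle\ge\|Au\|^2-C\|Au\| .$$
Next choose $\xi$ with $\|\xi\|=R$ and $\langle\xi,u\rangle=R\|u\|$. Monotonicity of $A$ at $u$ and at a point of $(M+D)\xi$ gives
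$$\langle Au,u\rangle\ge R\|u\|-C_R(1+\|Au\|).$$
Adding the two inequalities proves that $A$ is coercive.

If $a\ge1$, the function $g=|t|^2+T_1^a+bT_1+\sup_n\psi_n$ is convex and bounded on bounded sets, and we take $M=\partial(g\circ P)$. Then $A$ is the derivative of the conjugate of $g\circ P+\frac12\|\cdot\|^2$, and this conjugate is supercoercive.

*Step 2: the values of $M$.* Let $z=P\xi\in\mathbb R^m\times G$ and $v\in M\xi$. We claim that
$$v-\iota B(z)\in\iota\big(\operatorname{conv}\{\nabla\psi_n(z):n\in I(z)\}\big). \tag{3.4}$$
Fix $\eta\in E^*$, let $s_k\downarrow0$, write $z+s_kP\eta=(t^k,y^k)$ and choose $n_k\in I(t^k,y^k)$. After passing to a subsequence, there are two cases.

- The index $n_k$ is constant. Then it belongs to $I(z)$.
- We have $n_k\to\infty$. Then $0\le\psi_{n_k}(t^k,y^k)\le y^k_{n_k}\to0$. This gives $0\in I(z)$ and $t^k-\theta_{n_k}\to0$. The $\ell^p$ component of $\nabla\psi_{n_k}(t^k,y^k)$ is bounded and supported in $[n_k,\infty)$. Hence $\nabla\psi_{n_k}(t^k,y^k)\rightharpoonup0=\nabla\psi_0(z)$.

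In both cases (3.3) yields
$$\langle\eta,v-\iota B(z)\rangle\le\max_{n\in I(z)}\langle\eta,\iota\nabla\psi_n(z)\rangle .$$
Since $I(z)$ is finite, (3.4) follows by separation.

*Step 3: the function $\omega$.* The function
$$\rho(u)=\|u-DAu-\iota B(PAu)\|$$
is continuous, and $u-DAu\in M(Au)$. Let $z=PAu=(t,y)$ with $y\in G$. If $z\notin U$, then $\rho(u)=0$ by (3.4) and Lemma 3.2(1).

If $z\in U$, then Lemma 3.2(2) gives $C\rho(u)\ge\|x\|$, where
$$x=\sum_{i=1}^k\pi_i\big(\alpha'(y_{n_i})e_{n_i}-\kappa\nabla T^a_{n_i+1}(y)\big)$$
is a convex combination with $n_1<\dots<n_k$ and $k\le m+1$. We have $\alpha'(y_{n_i})\ge(1+\|y\|)^{-2}$, and $\nabla T^a_{n+1}$ is supported in $(n,\infty)$. Reading the coordinate $n_i$ of $x$, we get
$$\pi_i\le(1+\|y\|)^2\Big(\|x\|+\kappa qa\|y\|^{qa-1}\sum_{j<i}\pi_j\Big).$$
Induction on $i$, together with $\sum\pi_i=1$, gives $\rho(u)\ge\delta(\|y\|)$ for a positive continuous function $\delta$ which does not depend on $u$. It remains to put $\omega(u)=\min\{1,\rho(u)/\delta(\|y\|)\}$ for every $u\in E$, where $y$ is the second component of $PAu$. □

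## 4. Non-existence results for finite rank perturbations

We keep the parameters (3.1) and fix a number $d$ with $2q-2/a<d<m$. Then $m-1<d<2q$. We shall measure $U$ along a curve which spends little time in small balls.

**Lemma 4.1.** *There is a bounded continuous map $w:\mathbb R\to\mathbb R^{m-1}$ such that the curve $\gamma(s)=(s,w(s))$ satisfies*
$$\operatorname{meas}\{s:|\gamma(s)-x|\le r\}\le Cr^d\qquad(x\in\mathbb R^m,\ 0<r\le2).$$

**Proof.** The case $m=1$ is trivial, so let $k=m-1\ge1$. We modify Peano's construction, see [15]. Peano's pattern joins two opposite corners of $[0,1]^k$ by a path made of one main diagonal of each of the $3^k$ triadic subcubes. Run through it alternately forwards and backwards $l$ times, with $l$ odd. This gives a path of $N=l3^k$ diagonals, to each of which we allot the same time. Replace each diagonal by a scaled copy of this path, and iterate.

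The paths converge uniformly to a map $w:[0,1]\to[0,1]^k$. On each $N$-adic interval of length $N^{-j}$, this map is uniformly distributed over a cube of side $3^{-j}$. Extend $w$ to an even $2$-periodic map.

Let $N^{-j-1}<r\le N^{-j}$. The set to be measured meets at most four intervals of generation $j$, so its measure is at most
$$4N^{-j}(2r3^j)^k\le Cr^{m-\epsilon},\qquad \epsilon=\frac{\log3^k}{\log N}.$$
Choose $l$ so large that $m-\epsilon\ge d$. For $1<r\le2$, the bound $2r$ suffices. □

**Lemma 4.2.** *For $R\ge1$ and $z=(\zeta,y)\in V$, put $f^R_z(s)=\mathbf 1_U(\zeta+R\gamma(s),y)$. Then $z\mapsto f_z^R$ is continuous from $V$ to $L^1(\mathbb R)$, and $\|f_z^R\|_1\le CR^{-d}$ with $C$ independent of $z$ and $R$.*

**Proof.** Put $C_1=(2/\kappa)^{1/a}$ and $\epsilon=1-a(q-d/2)\in(0,1)$. If $r_n>0$, then $T_{n+1}\le C_1$ and $y_n>\kappa T_{n+1}^a$. If moreover $T_n\le C_1$, then $qa>1$ gives
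$$T_n^a\le2^a(y_n^{qa}+T_{n+1}^a)\le Cy_n ,$$
and therefore
$$r_n^d\le y_n^{d/2}=c_n\,y_n^{-(q-d/2)}\le Cc_nT_n^{\epsilon-1}\le C\int_{T_{n+1}}^{T_n}\tau^{\epsilon-1}d\tau .$$
Consequently,
$$\sum_{n\ge N}r_n(y)^d\le C\,T_N(y)^\epsilon\quad\text{whenever }T_N(y)\le C_1. \tag{4.1}$$
Apply this with $N-1$ equal to the first index for which $r_n>0$, if there is one. We obtain $\sum_nr_n^d\le C$ on all of $\ell^q$. Lemma 4.1 now gives the bound on $\|f_z^R\|_1$.

A sphere is covered by $C\delta^{1-m}$ balls of radius $\delta$. Since $d>m-1$, the curve spends zero time on it. By dominated convergence, the continuity assertion thus holds when $U$ is replaced by $\bigcup_{1\le n<N}\{\psi_n>0\}$. By (4.1), the $L^1$ error made in this replacement is arbitrarily small on a neighbourhood of a given point, once $N$ is large. □

We can now prove the main result.

**Theorem 4.3.** *Let $E$ be a reflexive Banach space and let $\varphi_1,\dots,\varphi_m\in E^*$ be linearly independent. Assume that:*

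(1) *$E$ contains $\ell^p$;*

(2) *$m(p-1)>1$.*

*Then there exist an admissible operator $A$ and bounded continuous functions $h_1,\dots,h_m:E\to[0,\infty)$ such that the range of*
$$u\mapsto Au+\sum_{j=1}^mh_j(u)\varphi_j$$
*is dense and meagre in $E^*$. If $m(p-1)>2$, then $A$ can be chosen to be a gradient.*

**Proof.** Superfluous coefficients may be taken to be zero. We may thus assume that $m$ is the least integer greater than $1/(p-1)$, or greater than $2/(p-1)$ for the last assertion. The increasing function $a\mapsto2q-2/a$ takes these two values at $a=(2p-2)/(2p-1)$ and at $a=1$, respectively. Hence (3.1) holds for $a$ slightly larger than the relevant point.

Let $A$ and $\omega$ be given by Proposition 3.3. By Lemma 4.2, the function
$$\mu(s,z)=\int_{-\infty}^sf^1_z(\sigma)\,d\sigma$$
is bounded and continuous on $\mathbb R\times V$. For $u\in E$, write $PAu=(t_1,t',y)$ with $t'\in\mathbb R^{m-1}$, and set
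$$z(u)=\big(0,\,t'-w(t_1),\,y\big),\qquad Ku=-L\big(\omega(u)\,\mu(t_1,z(u)),\ w(t_1)\big).$$
Then $K=\sum h_j\varphi_j$ with bounded continuous $h_j$. Adding constants to the $h_j$ only translates the range, so their signs do not matter. The range is dense by Proposition 2.1.

Suppose that $Au+Ku=\xi$, and write $P\xi=(\zeta_1,\zeta',y)$. Then $z(u)$ equals $z:=(0,\zeta',y)$, and
$$\zeta_1=t_1-\omega(u)\mu(t_1,z),\qquad PAu=(t_1,\ \zeta'+w(t_1),\ y).$$
There are three cases.

- We have $y\notin G$. This confines $P\xi$ to a meagre set.
- We have $y\in G$ and $PAu\notin U$. Then $\omega(u)=0$, so $(\zeta_1,\zeta'+w(\zeta_1),y)\notin U$. Thus $P\xi$ lies in the image of the nowhere dense set $V\setminus U$ under a fixed homeomorphism of $V$.
- We have $y\in G$ and $PAu\in U$. Then $\omega(u)=1$ and $f_z^1=1$ near $t_1$, so $s-\mu(s,z)$ is constant near $t_1$. Hence
$$\zeta_1=r-\mu\big(r,(0,\zeta',y)\big)\quad\text{for some }r\in\mathbb Q .$$
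Thus $P\xi$ lies on one of countably many graphs of continuous functions of $(\zeta',y)$, each of which is nowhere dense.

The range of $A+K$ is therefore contained in the preimage under $P$ of a meagre set. □

In a Hilbert space we may take $D=I$. Then $A$ is the resolvent of a maximal monotone operator, so $I-A$ is nonexpansive. This gives a generic counterpart of Kakutani's example.

**Corollary 4.4.** *On every infinite dimensional Hilbert space there exist a nonexpansive map $N$, with $I-N$ coercive, and a continuous map $K$ with bounded range contained in a plane, such that*
$$u=Nu+Ku+\xi$$
*has arbitrarily accurate approximate solutions for every $\xi$, and exact solutions only for a meagre set of $\xi$.*

## 5. Existence results for potential operators

We now show that the constant $2$ in Theorem 4.3 cannot be lowered for gradients. Consider the following condition on an equivalent norm of $E^*$:
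$$\limsup_n\|\xi+\eta_n\|^q\le\|\xi\|^q+C\limsup_n\|\eta_n\|^q\quad\text{whenever }\eta_n\rightharpoonup0. \tag{5.1}$$
It holds for $E=\ell^p$. By Xu's inequality [16], it also holds when $E^*$ is $q$-uniformly smooth. This covers every closed subspace $E$ of $L^r$, $1<r<\infty$, with $p=\max\{r,2\}$.

**Theorem 5.1.** *Let $E$ be a reflexive Banach space. Assume that:*

(1) *condition (5.1) holds and $m(p-1)<2$;*

(2) *$\Psi:E\to(-\infty,+\infty]$ is proper, convex, lower semicontinuous and supercoercive;*

(3) *$J_1,\dots,J_m:E\to\mathbb R$ are convex and bounded on bounded sets.*

*Then there is a residual set of $\xi\in E^*$ for which*
$$\xi\in\partial\Psi(u)+\sum_{j=1}^mh_j(u)\,\partial J_j(u)$$
*has a solution, whatever the bounded continuous functions $h_j:E\to[0,\infty)$.*

**Proof.** It suffices to treat maps $h=(h_j)$ with values in $Q=[0,R]^m$, for a fixed integer $R$. Write $J=(J_j)$. For $t\in Q$, put
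$$f_{t,\xi}=\Psi+t\cdot J-\xi,\qquad g(t,\xi)=-\inf f_{t,\xi},$$
$$W(\xi,\delta)=\{x:f_{t,\xi}(x)+g(t,\xi)<\delta\text{ for some }t\in Q\}.$$
For $\delta\le1$ and bounded $\xi$, the sets $W(\xi,\delta)$ are uniformly bounded. Hence the convex function $g$ is Lipschitz on bounded sets, and $W(\xi',\delta/2)\subset W(\xi,\delta)$ for $\xi'$ near $\xi$. It follows that the set $O_k$ of those $\xi$ for which some $W(\xi,\delta)$ has a finite $1/k$-net is open.

We prove that $O_k$ is dense. Define
$$g_\theta(\xi)=\min_{t\in Q}\Big(g(t,\xi)+\tfrac12|t-\theta|^2\Big),\qquad\Gamma(\xi)=\int_{\mathbb R^m}g_\theta(\xi)e^{-|\theta|}d\theta .$$
The functions $g_\theta$ are convex, and Lipschitz on bounded sets uniformly in $\theta$. Apply Stegall's theorem to $\lambda\|\cdot-\xi_0\|^q-\Gamma$ on an arbitrary closed ball centred at $\xi_0$, with a perturbation of norm at most $1$. For large $\lambda$ the minimum point $\xi$ is interior. By (5.1), for all small $\beta>0$,
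$$\limsup_n\Gamma(\xi+\beta\eta_n)\le\Gamma(\xi)+C\beta^q\quad\text{whenever }\eta_n\rightharpoonup0,\ \|\eta_n\|\le1. \tag{5.2}$$

Suppose that $\xi\notin O_k$. Then there is a separated sequence $x_n\in W(\xi,1/n)$, with associated parameters $t_n$. Passing to a subsequence, assume that $x_n\rightharpoonup x$, $t_n\to t_0$ and $J(x_n)\to-s$. Take unit functionals norming $x_n-x$, pass to a weakly convergent subsequence, subtract its limit and divide by two. We obtain $\eta_n\rightharpoonup0$ with $\|\eta_n\|\le1$ and $\langle\eta_n,x_n\rangle\ge\varepsilon>0$ for large $n$. Testing at $x_n$ gives, uniformly in $t\in Q$,
$$g(t,\xi+\beta\eta_n)\ge g(t_0,\xi)+s\cdot(t-t_0)+\varepsilon\beta-o(1).$$
Add $\frac12|t-\theta|^2$, minimize in $t$, and use $g_\theta(\xi)\le g(t_0,\xi)+\frac12|t_0-\theta|^2$. Together with the weak lower semicontinuity of $g_\theta$, this yields
$$\liminf_ng_\theta(\xi+\beta\eta_n)\ge g_\theta(\xi)+\Big(\varepsilon\beta-\tfrac12|\theta-t_0-s|^2\Big)_+ .$$
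Fatou's lemma and (5.2) give $\beta^{1+m/2}\le C\beta^q$ for all small $\beta$. This is impossible, because $m(p-1)<2$ means $q>1+m/2$.

Now let $\xi\in\bigcap_kO_k$. Minimizing sequences of each $f_{t,\xi}$ are totally bounded, so the convex set $\Sigma(t)$ of minimizers is nonempty. The map $\Sigma$ has closed graph, and $\bigcup_t\Sigma(t)$ is relatively compact. The Kakutani–Fan–Glicksberg theorem, applied on the closed convex hull of this union, gives a point $u\in\Sigma(h(u))$. The sum rule for subdifferentials completes the proof. □

## 6. Existence and non-existence results for quasi-hemivariational inequalities

Let $\Omega$ be a bounded domain, let $i$ be a continuous embedding of $E$ into a Lebesgue space over $\Omega$, and let $J$ be locally Lipschitz on that space. The problem of [3], with a right-hand side $\xi\in E^*$, is to find $u\in E$ and $z\in A(u)$ such that
$$\langle z,v\rangle+h(u)J^0(iu;iv)-\langle Fu,v\rangle\ge\langle\xi,v\rangle\quad\forall v\in E, \tag{QHVI}$$
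where $J^0$ is Clarke's directional derivative. If $A$ is single valued and $J$ is linear, this is the equation $Au+h(u)\varphi-Fu=\xi$ with $\varphi=J\circ i$.

The next result shows that, in the presence of a weakly continuous $F$, one norm continuous coefficient is enough for every $p$. It applies in particular to all infinite dimensional Hilbert spaces.

**Theorem 6.1.** *Let $E$ be reflexive and contain some $\ell^p$, and let $J$ be linear and continuous with $J\circ i\neq0$. Then there exist*

(1) *an admissible gradient $A$;*

(2) *a weak-to-norm continuous map $F:E\to E^*$ with bounded, finite dimensional range;*

(3) *a continuous function $h:E\to[0,2]$,*

*such that (QHVI) has Ekeland points for every $\xi$ and every $\varepsilon>0$, but is solvable only for a meagre set of $\xi$. If $h$ is replaced by any bounded, weakly sequentially continuous function, then (QHVI) is solvable for every $\xi$.*

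**Proof.** Write $E=\mathbb R\times E_0$ with $\varphi(\sigma,u)=\sigma$. The hyperplane $E_0$ contains $\ell^p$. Choose $m$ and $a\ge1$ satisfying (3.1), and let $A_0,\omega,P,L$ be the objects of Section 3 for the space $E_0$.

By Lemma 4.2, we can fix $R$ such that $\|f_z^R\|_1\le1/2$ for all $z$. Let $\tilde\gamma$ be the even $2$-periodic curve which equals $R\gamma$ on $[0,1]$. For $z=(\zeta,y)$, put
$$\Lambda(\sigma,z)=\frac{\int_0^\sigma\mathbf 1_{V\setminus U}(\zeta+\tilde\gamma(s),y)\,ds}{\int_0^1\mathbf 1_{V\setminus U}(\zeta+\tilde\gamma(s),y)\,ds}.$$
The denominator is at least $1/2$, so $\Lambda$ is continuous. It is nondecreasing in $\sigma$ and equals $\sigma$ at the integers, whence $|\Lambda-\sigma|\le1$. Define
$$A(\sigma,u)=(\sigma,A_0u),\qquad F(\sigma,u)=(0,L\tilde\gamma(\sigma)),$$
$$h(\sigma,u)=1+\omega(u)\Big(\Lambda\big(\sigma,P(A_0u-L\tilde\gamma(\sigma))\big)-\sigma\Big).$$
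These data satisfy (1)–(3). The assertions on Ekeland points and on weakly continuous coefficients follow from Proposition 2.1.

Let $(\sigma,u)$ be a solution for $\xi=(\xi_0,\xi')$, and write $P\xi'=(\zeta,y)$. Then
$$PA_0u=(\zeta+\tilde\gamma(\sigma),y),\qquad\xi_0=1+\sigma+\omega(u)\big(\Lambda(\sigma,P\xi')-\sigma\big).$$
Discard the meagre set of $\xi$ for which $y\notin G$. By (3.2), two cases remain.

- If $PA_0u\notin U$, then $\sigma=\xi_0-1$ and $(\zeta+\tilde\gamma(\xi_0-1),y)\notin U$. This condition defines a closed nowhere dense set of $\xi$.
- If $PA_0u\in U$, then $\Lambda(\cdot,P\xi')$ is constant near $\sigma$. Hence $\xi_0=1+\Lambda(r,P\xi')$ for some rational $r$, and $\xi$ lies on one of countably many continuous graphs.

The proof is complete. □

When $F=0$, the answer depends on the space and on the existence of a potential. Theorems 4.3 and 5.1 with $m=1$ give the following.

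**Corollary 6.2.** *Let $E=L^p(\Omega)$ or $E=W_0^{1,p}(\Omega)$, and let $F=0$.*

(1) *Let $1<p<3$. Let $A=\partial\Psi$ with $\Psi$ as in Theorem 5.1, let $J$ be convex and bounded on bounded sets, and let $h\ge0$ be bounded and continuous. Then (QHVI) is solvable for a residual set of $\xi$.*

(2) *Let $p>2$, and let $J$ be linear and continuous with $J\circ i\ne0$. Then there exist an admissible $A$ and a bounded continuous $h\ge0$ for which (QHVI) is solvable only for a meagre set of $\xi$.*

(3) *If $p>3$, the operator in (2) can be chosen to be a gradient.*

**Proof.** Both spaces contain $\ell^p$, spanned by functions with disjoint supports. Both are isomorphic to closed subspaces of an $L^p$ space, so (5.1) holds with $p$ replaced by $\max\{p,2\}$. □

For $2<p<3$, generic solvability therefore holds for gradients and can fail for monotone operators. In this range, the potential structure which the triangle inequality supplies in [2,3] cannot be replaced by monotonicity.

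Two cases are not settled here. For gradients on $\ell^p$, we do not know what happens when $m(p-1)=2$. For general admissible operators, we do not know whether the range must be residual when $m(p-1)\le1$. The second case includes a single coefficient, with $F=0$, in a Hilbert space.
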